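\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\rmax}{r_{\max}}

\title{The Sharp Threshold for Basis Dependence\\ of Permutation Parallel Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of components selected by column-permutation parallel analysis can
change under an orthogonal change of basis. Karasan (2026) gave a sufficient
spectral condition for such a change, which was inconclusive for most of the
contexts examined. This study finds the sharp condition for centered,
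unstandardized \(n\times d\) data and exact permutation quantiles, when \(n\)
and \(d\) are large and polynomially related. No distribution is assumed for
the data. Let \(\rho_*=((n-1)^{-1/2}+d^{-1/2})^{-2}\). If the stable rank is
below \((1-\varepsilon)\rho_*\), the count depends on the basis; if it is above
\((1+\varepsilon)\rho_*\), the count is zero in every basis. Some basis retains
every component whose share of the variance exceeds \((1+\varepsilon)/\rho_*\).
This cutoff has the optimal constant and improves the earlier one by a factor
of order \(\sqrt n\) when \(d\asymp n\). For counts up to a small fraction of
\(p=\min(n-1,d)\), and under a bound on the spread of the spectrum, a clipped
stable rank determines the range of counts over all bases with the same
precision. A spread bound is necessary. At eigenvalue ratios of order
\(p\sqrt n\), two matrices with the same spectrum can have ranges \(2\) and
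\(\Theta(p)\).
\end{abstract}

\section{Introduction}

Parallel analysis (PA) keeps a principal component when its eigenvalue exceeds
a reference value obtained by shuffling each column of the data separately. The
observed eigenvalues are unaffected by an orthogonal change of coordinates,
but the reference values are not. \citet{karasan} showed why this matters for
language models. Their hidden states can be rotated without changing the
computed function, so one model can receive several component counts.

That work also gave a certificate for the effect. For an \(n\times d\) matrix
with covariance \(S\), and PA at level \(\alpha\), the range of counts over all
bases is at least the number of eigenvalues above
\begin{equation}\label{eq:old}
  \left(\frac1d+\sqrt{\frac{1-1/d}{(n-1)\alpha}}\right)\tr S .
\end{equation}
In its main setting, this asks one component to carry about a third of the
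variance. The certificate applied to 15.2\% of the contexts studied. It came
without a converse, so nothing could be concluded about the others.

The question addressed here is how much the spectrum can say about this range.
A sharp answer faces two obstacles. An upper bound must hold in every basis,
including bases whose columns are sparse or very unequal in length, where the
reference need not follow the Marchenko--Pastur law. A lower bound must produce
a good basis for every matrix, and the constant-variance basis behind
\eqref{eq:old} can be far from the best one.

Write \(p=\min(n-1,d)\) and \(\rho_*=((n-1)^{-1/2}+d^{-1/2})^{-2}\). There are
three contributions. All concern unstandardized PA with exact quantiles and
large \(p\), and the constructions assume that \(n\) and \(d\) are at most
polynomial in \(p\).
\begin{itemize}
\item A lower bound on the reference spectrum in every basis. Any sum of
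independent isotropic rank-one matrices with fixed norms reaches the
Marchenko--Pastur edge, up to a factor \(1-\varepsilon\), with high probability
(Theorem~\ref{thm:edge} is a stronger form). This gives an upper bound on the
range for counts up to a small multiple of \(p\) (Theorem~\ref{thm:upper}).

\item A matching construction (Theorem~\ref{thm:attain}). The factor in
\eqref{eq:old} can be replaced by \((1+\varepsilon)/\rho_*\), and not by
\((1-\varepsilon)/\rho_*\). Basis dependence therefore has a sharp threshold in
the stable rank, for every data matrix (Corollary~\ref{cor:threshold}). Under a
bound on the spread of the spectrum, the two theorems also locate the size of
the range, as long as it is a small fraction of \(p\)
(Corollary~\ref{cor:range}).

\item A limit on all spectral certificates. Once eigenvalue ratios reach order
\(p\sqrt n\), matrices with identical spectra can have ranges \(2\) and
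\(\Theta(p)\) (Theorem~\ref{thm:iso}). For a fixed number of components, the
construction works up to ratio \(p^{1-\eta}\sqrt n\) for every \(\eta>0\), so
this exponent is sharp.
\end{itemize}

\section{Related Work}

The results draw on the theory of PA and on edge estimates for random matrices.

\subsection{Parallel Analysis and Coordinate Dependence}

PA is due to \citet{horn}, and its permutation form to \citet{buja}.
\citet{dobriban} proved that it selects sufficiently large components in
high-dimensional factor models. That paper also explains shadowing, in which a
strong component inflates the reference and hides weaker ones. It gives the
heuristic value \(n^{-1/2}+d^{-1/2}\) for the norm of a permuted, delocalized,
unit rank-one signal, which anticipates the constant \(\rho_*\).
\citet{dobribanowen} replace the permutations by a Marchenko--Pastur edge and
counter shadowing by deflation. \citet{kritchman} compare successive
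eigenvalues with a white-noise edge fitted to the remaining variance. These
analyses fix the coordinates and assume a sampling model. Here the matrix is
arbitrary and the coordinates vary.

The closest work is \citet{karasan}, which introduced the range over the
orthogonal orbit. Its Component-Count Range theorem shows that aligning a
coordinate with a leading eigenvector forces the count to zero. It obtains
\eqref{eq:old} from a constant-diagonal basis and a second-moment bound. The
first observation is used unchanged below.

\subsection{Spectral Edges of Random Rank-One Sums}

The Marchenko--Pastur law \citep{mp} and the convergence of extreme eigenvalues
to its edges \citep[for example,][]{chafai} require concentration assumptions
on the columns. Theorem~\ref{thm:edge} keeps one inequality without such
assumptions. It uses the leave-one-out resolvent identity of
\citet{silverstein}, with Jensen's inequality in place of concentration. In form
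it resembles the Alon--Boppana bound \citep{nilli} and Serre's extension to a
positive fraction of the eigenvalues \citep{serre}. A related extremal result
is due to \citet{srivastava}. In their online sparsification game, an adaptive
adversary forces the Marchenko--Pastur edges, and equal weights are optimal.
The vectors considered here are instead independent, with arbitrary isotropic
laws.

The construction uses the norm bound of \citet{lvy} for independent entries.
It is transferred to permuted columns through the rank coupling of
\citet{hajek}. Column lengths are adjusted by plane rotations, as in
constructive proofs of the Schur--Horn theorem \citep{chanli}.

\section{Setup and Theoretical Analysis}

This section fixes notation, bounds the range from above and below, and then
shows where a spectral description ends. Longer proofs are deferred to the
appendix.

Let \(X\in\R^{n\times d}\) be nonzero with centered columns, and let
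\(\lambda_1\ge\dots\ge\lambda_d\) be the eigenvalues of \(S=X^\top X/n\).
Unmarked norms are Euclidean or operator norms. For a matrix \(Y\) with
columns \(y_j\), let \(Y^\pi\) have columns \(P_jy_j\), where the \(P_j\) are
independent uniform permutation matrices. Put \(A(Y)=Y^\pi(Y^\pi)^\top\).

Fix \(\alpha\in(0,1)\). Comparison \(k\) \emph{passes} if \(\lambda_k\) strictly
exceeds the \((1-\alpha)\)-quantile of \(\lambda_k(A(X)/n)\). The reference law
has finite support, so this is equivalent to
\begin{equation}\label{eq:pass}
  \Prob\{\lambda_k(A(X)/n)<\lambda_k\}\ge1-\alpha .
\end{equation}
The count \(\widehat r(X)\) is the number of comparisons passed before the
first failure. Define
\[
  \rmax(X)=\max_{R\in O(d)}\widehat r(XR).
\]
In an eigenbasis of \(S\), one column has variance \(\lambda_1\), so the first
comparison fails \citep{karasan}. Hence \(\rmax(X)\) is the range of counts over
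the orbit, and the count depends on the basis exactly when \(\rmax(X)\ge1\).

Set
\[
  N=n-1,\qquad p=\min(N,d),\qquad
  \rho_*=\bigl(N^{-1/2}+d^{-1/2}\bigr)^{-2}\in[p/4,p].
\]
For \(\lambda_k>0\), the relevant spectral quantities are
\[
  \tau_k=\frac{\tr S}{\lambda_k},\qquad
  \rho_k=\sum_{j=1}^d\min\Bigl(\frac{\lambda_j}{\lambda_k},1\Bigr)
        =k+\sum_{j>k}\frac{\lambda_j}{\lambda_k}.
\]
Thus \(\rho_1=\tau_1\) is the stable rank of \(X\), and \(\rho_k\le\tau_k\) is
the stable rank after the spectrum is clipped at \(\lambda_k\). Both are
nondecreasing in \(k\).

If \(y,y'\) are centered and \(\Pi\) projects onto \(\1^\perp\), then
\begin{equation}\label{eq:iso}
  \E(P_1y)(P_1y)^\top=\frac{\|y\|^2}{N}\Pi,\qquad
  \E\langle P_1y,P_2y'\rangle^2=\frac{\|y\|^2\|y'\|^2}{N}.
\end{equation}
Indeed, the first expectation commutes with all permutations, annihilates
\(\1\), and has trace \(\|y\|^2\). The second identity follows from the first.

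\subsection{A Lower Bound on the Reference Spectrum}

By \eqref{eq:iso}, permuted columns are isotropic in a space of dimension
\(N\). This fact alone limits how small the reference eigenvalues can be.

\begin{theorem}[Universal Edge Bound]\label{thm:edge}
For each \(\varepsilon\in(0,1)\) there are \(c>0\) and \(p_0\) with the
following property. Let \(p\ge p_0\), and let \(y_1,\dots,y_d\in\R^N\) be
independent, with deterministic \(\|y_j\|^2=s_j\le1\) and
\(\E y_jy_j^\top=s_jI/N\). If \(\sum_js_j\ge(1+\varepsilon)\rho_*\), then with
probability at least \(1-e^{-cp}\) the matrix \(\sum_jy_jy_j^\top\) has at least
\(cp\) eigenvalues greater than one.
\end{theorem}

Appendix~\ref{app:edge} contains the proof. To apply the theorem in all bases at
once, it remains to observe that a rotation cannot make the clipped column
variances sum to less than the clipped eigenvalues.

\begin{theorem}[Orbit-Wide Upper Bound]\label{thm:upper}
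For \(\alpha,\varepsilon\in(0,1)\) there are \(c>0\) and \(p_0\) such that, if
\(p\ge p_0\), \(k\le cp\), \(\lambda_k>0\), and
\(\rho_k\ge(1+\varepsilon)\rho_*\), then \(\rmax(X)<k\).
\end{theorem}

\begin{proof}
Fix \(R\in O(d)\) and put \(Y=XR/\sqrt{n\lambda_k}\). The vector of squared
column norms \((s_j)\) is the image of \((\lambda_j/\lambda_k)\) under a doubly
stochastic matrix. By concavity, \(\sum_j\min(s_j,1)\ge\rho_k\). Shrink each
column with \(s_j>1\) to unit length. This decreases \(A(Y)\) in the
semidefinite order. Theorem~\ref{thm:edge}, applied on \(\1^\perp\) to the
shrunken and permuted columns, gives
\(\Prob\{\lambda_k(A(Y))>1\}\ge1-e^{-cp}\). For large \(p\), comparison \(k\)
fails by \eqref{eq:pass}.
\end{proof}

\subsection{A Basis That Attains the Bound}

The converse holds with the same constant. Its first case needs no
further assumption on the spectrum. Its second case reaches components that are
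shadowed by larger ones.

\begin{theorem}[Attainment]\label{thm:attain}
Fix \(\alpha,\varepsilon,\eta\in(0,1)\) and an integer \(L\ge2\). There are
\(c>0\) and \(p_0\) such that the following holds whenever \(p\ge p_0\),
\(\max(n,d)\le p^L\), and \(\lambda_k>0\). Each of the two conditions below
implies \(\rmax(X)\ge k\).
\begin{enumerate}
\item[(i)] \(\tau_k\le(1-\varepsilon)\rho_*\).
\item[(ii)] \(\rho_k\le(1-\varepsilon)\rho_*\), \(k\le cp\), and
\begin{equation}\label{eq:spread}
  \lambda_1\le p^{1-\eta}\sqrt n\,\lambda_k,\qquad
  \sum_{j>L}\lambda_j\le Lp\,\lambda_k .
\end{equation}
\end{enumerate}
\end{theorem}

The basis is built in Appendix~\ref{app:attain}. Each very large eigenvalue
receives a coordinate of its own, with variance slightly below that eigenvalue.
Intermediate eigenvalues are grouped into narrow bands, and each large band is
shrunk slightly and mixed within itself. The remaining variance is spread over
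the other coordinates. The large components then pass their own comparisons
while adding little to the reference level faced by the small ones.

\begin{corollary}[Sharp Threshold]\label{cor:threshold}
Fix \(\alpha,\varepsilon\in(0,1)\) and an integer \(L\ge2\). For all large
\(p\) with \(\max(n,d)\le p^L\), every \(X\) satisfies
\begin{align*}
  \rmax(X)&\ge\#\{k:\lambda_k\ge(1+\varepsilon)\tr S/\rho_*\},\\
  \rmax(X)&=0\quad\text{if }\lambda_1\le(1-\varepsilon)\tr S/\rho_* .
\end{align*}
Moreover, some \(X\) with \(\rmax(X)=0\) has at least \(p/4\) eigenvalues above
\((1-2\varepsilon)\tr S/\rho_*\).
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:attain}(i) with \(\varepsilon/2\). The
second is Theorem~\ref{thm:upper} with \(k=1\). For the last, take
\(m=\min\{p,\lceil\rho_*/(1-\varepsilon)\rceil\}\) equal nonzero eigenvalues.
They exceed the stated level for large \(p\). If \(m<p\), the second claim
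applies. If \(m=p\), every reference covariance has trace \(\tr S\) and rank at
most \(p\), so its largest eigenvalue is at least \(\lambda_1\).
\end{proof}

For the size of the range, let \(K_\pm\) be the number of indices \(k\) with
\(\lambda_k>0\) and \(\rho_k\le(1\pm\varepsilon)\rho_*\).

\begin{corollary}[Size of the Range]\label{cor:range}
Fix \(\alpha,\varepsilon,\eta,L\) as in Theorem~\ref{thm:attain}. There is
\(c>0\) such that, for all large \(p\) with \(\max(n,d)\le p^L\),
\[
  K_-\le\rmax(X)\le K_+ ,
\]
provided that \(K_++1\le cp\) and that either \(K_-=0\) or \eqref{eq:spread}
holds at \(k=K_-\).
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:attain}(ii) at \(K_-\) and Theorem~\ref{thm:upper} at
\(K_++1\). A comparison with a zero eigenvalue always fails.
\end{proof}

For \(k<\rho_*\), the inequality \(\rho_k<\rho_*\) reads
\(\lambda_k>(\rho_*-k)^{-1}\sum_{j>k}\lambda_j\). In the regime of
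Corollary~\ref{cor:range}, maximizing PA over bases thus yields a deflated
white-noise edge rule, similar in form to that of \citet{kritchman}.

Unequal column variances are essential even in case (i). The next example has
one row that carries about half of the variance, a pattern suggested by the
massive activations of language models \citep{sun}. It is proved in
Appendix~\ref{app:flat}.

\begin{proposition}[Failure of Constant-Diagonal Bases]\label{prop:flat}
Fix \(\alpha\in(0,1)\). For all large \(n=d\), there is a matrix \(X\) with
\(\tau_k\le n/5\) and \(\rmax(X)=k\) for \(k=\lfloor n/10\rfloor\), such that
\(\widehat r(XR)\le1\) whenever \(R^\top SR\) has constant diagonal.
\end{proposition}

\subsection{Limits of Spectral Certificates}

Condition \eqref{eq:spread} might appear to be a by-product of the
construction. In fact, without it the range is not a function of the spectrum,
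even approximately.

\begin{theorem}[Equal Spectra, Different Ranges]\label{thm:iso}
Fix \(\alpha,\varepsilon\in(0,1)\) and an integer \(L\ge2\). There is
\(C_\alpha\), depending only on \(\alpha\), such that the following holds for
all large \(p\) with \(\max(n,d)\le p^L\). If
\(3\le k\le(1-\varepsilon)\rho_*\) and \(M\ge C_\alpha p\sqrt n\), there are
centered matrices \(X,X'\in\R^{n\times d}\), both with covariance spectrum
\[
  (M,M,\underbrace{1,\dots,1}_{k-2},0,\dots,0),
\]
such that \(\rmax(X)=k\) and \(\rmax(X')=2\).
\end{theorem}

Appendix~\ref{app:iso} contains the proof. The scale \(p\sqrt n\) has a simple
origin. If the two leading directions are spread over all rows, their permuted
copies overlap by about \(n^{-1/2}\). The first comparison can then pass only if
variance of order \(M/\sqrt n\) is moved to other columns. The third comparison
tolerates only \(O(p)\) of such variance. Sparse leading directions usually
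have no overlap and avoid this conflict.

For the spectrum above, \(\rho_k=k\) and the second part of \eqref{eq:spread}
holds. If \(k\le cp\) and \(1\le M\le p^{1-\eta}\sqrt n\),
Theorem~\ref{thm:attain} gives \(\rmax=k\) for \emph{every} matrix with this
spectrum. The exponent in the first part of \eqref{eq:spread} is therefore
optimal. The second part is automatic in case (ii) whenever \(k\le L\).

\section{Finite-Sample Comparison}

The preceding theorems are asymptotic. At moderate dimensions, much of the gain
over \eqref{eq:old} is already available from a routine use of the matrix
Chernoff inequality \citep[Theorem~5.1.1]{tropp}. Let \(B\) be a sum of
independent positive semidefinite \(N\times N\) matrices of norm at most \(b\),
and let \(\|\E B\|=mb\). The inequality states that, for \(x\ge m\),
\begin{equation}\label{eq:chernoff}
  \Prob\{\|B\|\ge xb\}\le Ne^{x-m}(m/x)^x,\qquad
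  \E\|B\|\le b\bigl((e-1)m+\log N\bigr).
\end{equation}
In a constant-diagonal basis, \(B=A(XR)/n\) has \(b=\tr S/d\) and \(m=d/N\).
Hence \(\rmax(X)\ge\#\{k:\lambda_k\ge x\tr S/d\}\) whenever the tail bound is at
most \(\alpha\). Table~\ref{tab} evaluates the cutoffs in the main setting of
\citet{karasan}, where \(x=16\) gives a tail bound below \(0.047\).

\begin{table}[htbp]
\caption{Eigenvalue cutoffs at \(n=192\), \(d=896\), and \(\alpha=0.05\). The
last row evaluates the asymptotic formula and is not a guarantee at these
dimensions.}
\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Cutoff & Multiple of \(\tr S/d\) & Share of \(\tr S\)\\
\midrule
Second-moment certificate \eqref{eq:old} & 291 & 0.32\\
Chernoff certificate & 16 & 0.018\\
Asymptotic threshold \(\tr S/\rho_*\) & 10.0 & 0.011\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limitations}

In the dimensions covered by Corollary~\ref{cor:threshold}, unstandardized PA
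is basis independent only when the leading eigenvalue is essentially no larger
than white noise of the same total variance would produce. This statement
concerns the best and worst bases for one matrix. The maximizing basis depends
on the data, and the results do not describe a random rotation or a single
rotation shared by many contexts.

The analysis does not cover coordinatewise standardization. The upper bound
holds for every subgroup of \(O(d)\), including the mean-preserving subgroup
relevant to LayerNorm, whereas the constructions use the full group. The
constants \(c\) and \(p_0\) are not optimized, and no activation data were
reanalyzed. For counts above \(cp\), Theorem~\ref{thm:attain}(i) remains valid,
but the exact range is not determined. It is also left open whether the second
part of \eqref{eq:spread} can be weakened when \(k\) grows.

\section{Conclusion}

For large, polynomially related dimensions, the count selected by ideal
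unstandardized PA becomes basis dependent when the stable rank falls below
\((1+o(1))\rho_*\). The cutoff \(\tr S/\rho_*\) is asymptotically the best
multiple of the trace that a range certificate can use. Clipping the spectrum
gives matching bounds on ranges that are a small fraction of \(p\), subject to
\eqref{eq:spread}. At eigenvalue ratios of order \(p\sqrt n\), the range also
depends on the singular vectors, and no spectral formula can recover it.

\appendix
\section{Proofs of the Main Technical Results}

\subsection{Proof of Theorem~\ref{thm:edge}}\label{app:edge}

Let \(A=\sum_jy_jy_j^\top\). Scaling all vectors down only decreases \(A\), so
assume that \(T:=\sum_js_j=(1+\varepsilon)\rho_*\). Then \(p/4\le T\le2N\). The
main task is to bound
\[
  \Delta=T^{-1}\,\E\tr(A-I)_+
\]
from below. Put
\[
  \kappa=\frac\varepsilon2,\quad z=1+\kappa,\quad
  \gamma=\frac{\varepsilon\kappa^2}{200},\quad \zeta=z+i\gamma,\quad
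  \theta=\frac{3\gamma}{\kappa^2}+\frac{30\Delta}{\gamma^2\kappa}
         +\frac1{N\gamma}.
\]

\paragraph{Step 1: a clipped resolvent.}
For \(x\ge0\), let
\[
  f(x)=\frac1{z-\min(x,1)},\qquad
  \varphi(x)=\Bigl|\frac1{\zeta-x}-\frac1{\zeta-\min(x,1)}\Bigr|.
\]
Then
\begin{equation}\label{eq:scalar}
  \Bigl|\frac1{\zeta-x}-f(x)\Bigr|\le\frac\gamma{\kappa^2}+\varphi(x),
  \qquad
  \max(x,1)\varphi(x)\le\frac{3(x-1)_+}{\gamma\kappa}.
\end{equation}
The first bound uses \(z-\min(x,1)\ge\kappa\). The second uses
\(|\zeta-1|\ge\kappa\) and \(x/|\zeta-x|\le1+|\zeta|/\gamma\le3/\gamma\).

Let \(G=(\zeta I-A)^{-1}\) and \(G_j=(\zeta I-A+y_jy_j^\top)^{-1}\). Define
\[
  w_j=y_j^\top f(A)y_j,\quad \widetilde w_j=y_j^\top Gy_j,\quad
  q_j=y_j^\top G_jy_j,\quad b_j=y_j^\top\varphi(A)y_j .
\]
Here \(w_j,b_j\ge0\) and \(|q_j|\le1/\gamma\). By \eqref{eq:scalar},
\[
  |\widetilde w_j-w_j|\le\frac{s_j\gamma}{\kappa^2}+b_j,\qquad
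  \sum_j\E b_j=\E\tr A\varphi(A)\le\frac{3\Delta T}{\gamma\kappa}.
\]

\paragraph{Step 2: leaving one vector out.}
The Sherman--Morrison formula gives \((1-q_j)(1+\widetilde w_j)=1\), so
\[
  q_j-\frac{w_j}{1+w_j}
  =\frac{\widetilde w_j-w_j}{(1+w_j)(1+\widetilde w_j)}.
\]
If \(b_j\le1/4\), then \(|\widetilde w_j-w_j|\le1/2\) and
\(|1+\widetilde w_j|\ge1/2\). If \(b_j>1/4\), the left side has modulus at most
\(2/\gamma\le8b_j/\gamma\). In both cases,
\begin{equation}\label{eq:q}
  \Bigl|q_j-\frac{w_j}{1+w_j}\Bigr|
  \le\frac{2s_j\gamma}{\kappa^2}+\frac{8b_j}{\gamma}.
\end{equation}
Independence and isotropy give \(\E q_j=s_j\E\tr G_j/N\). Also
\(|\tr G-\tr G_j|=|y_j^\top G_j^2y_j|/|1-q_j|\le1/\gamma\), because
\(|\operatorname{Im}q_j|=\gamma\|G_jy_j\|^2\). Set
\[
  g=\frac{\E\tr f(A)}N,\qquad
  Q=\sum_j\E\frac{w_j}{1+w_j},\qquad W=\sum_j\E w_j .
\]
From \eqref{eq:scalar} and \(T\le2N\),
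\(|\E\tr G/N-g|\le\gamma/\kappa^2+6\Delta/(\gamma\kappa)\). Summing the
expectations in \eqref{eq:q} now gives
\begin{equation}\label{eq:Q}
  |Q-Tg|\le\theta T .
\end{equation}
The identity \(xf(x)=zf(x)-1+(x-1)_+/\kappa\) gives
\begin{equation}\label{eq:W}
  N(zg-1)=W-\Delta T/\kappa\ge W-\theta T .
\end{equation}

\paragraph{Step 3: concavity.}
Suppose that \(\theta<1/2\). Since \(f\ge1/z\ge1/2\), one has \(g\ge1/2\) and
\(W\ge T/2\). Thus \eqref{eq:Q} and \eqref{eq:W} imply
\(Q\ge(1-2\theta)Tg\) and \(N(zg-1)\ge(1-2\theta)W\). Put \(u=Q/d\in(0,1)\).
Jensen's inequality for \(w/(1+w)\), averaging over both \(j\) and the
randomness, gives \(u\le(W/d)/(1+W/d)\). Equivalently, \(W/Q\ge1/(1-u)\).
Therefore
\[
  z=\frac{1+(zg-1)}g
  \ge(1-2\theta)^2T\Bigl(\frac1{du}+\frac1{N(1-u)}\Bigr)
  \ge(1-2\theta)^2\frac T{\rho_*},
\]
where the last step is the Cauchy--Schwarz inequality. It follows that
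\((1-2\theta)^2\le(1+\varepsilon/2)/(1+\varepsilon)\le1-\varepsilon/4\), and so
\(\theta\ge\varepsilon/16\). This conclusion also holds when \(\theta\ge1/2\).
For large \(p\), the first and third terms of \(\theta\) are each at most
\(\varepsilon/64\). Hence
\[
  \Delta\ge\Delta_0:=\varepsilon\gamma^2\kappa/960 .
\]

\paragraph{Step 4: counting eigenvalues.}
Let \(H=6/\Delta_0\) and \(\psi(x)=\min\{(x-1)_+,H\}\). Then
\((x-1)_+\le\psi(x)+x^2/H\), and
\(\E\tr A^2\le\sum_js_j^2+T^2/N\le3T\). Consequently
\(\E\tr\psi(A)\ge\Delta_0T/2\). The function \(\psi\) is nondecreasing and
\(1\)-Lipschitz, so
\[
  0\le\tr\psi(A)-\tr\psi(A-y_jy_j^\top)\le s_j .
\]
Since \(\sum_js_j^2\le T\), the bounded differences inequality gives
\(\tr\psi(A)\ge\Delta_0T/4\) with probability at least
\(1-\exp(-\Delta_0^2T/8)\). On this event, at least
\(\Delta_0T/(4H)\ge\Delta_0^2p/96\) eigenvalues exceed one. Take
\(c=\Delta_0^2/96\). \qed

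\subsection{Delocalized Columns}

In the rest of the appendix, limits are taken along sequences with
\(p\to\infty\) and \(\max(n,d)\le p^L\). ``With high probability'' means with
probability tending to one.

The following consequence of \citet[Theorem~4.9]{lvy} is used. Let
\(\Xi\in\R^{n\times m}\) have independent centered entries with
\(|\Xi_{ij}|\le b\) and \(\E\Xi_{ij}^2\le1/n\). Then, for a universal constant
\(C\) and every integer \(r\ge1\),
\begin{equation}\label{eq:lvy}
  \bigl(\E\|\Xi\|^{2r}\bigr)^{1/2r}
  \le(nm)^{1/2r}\bigl(1+\sqrt{m/n}+Cb\sqrt r\bigr).
\end{equation}

\begin{lemma}[Norm After Permutation]\label{lem:norm}
Fix \(a,\delta>0\). Let \(Y\in\R^{n\times m}\), \(m\le d\), have centered
columns of norm at most one and entries of modulus at most \(b=p^{-a}\). Then
\(\|Y^\pi\|\le(1+\delta)(1+\sqrt{m/n})\) with high probability.
\end{lemma}

\begin{proof}
Consider one column \(y\), whose entries may be assumed nondecreasing. Let
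\(U_1,\dots,U_n\) be independent and uniform on \((0,1]\), and put
\(\xi_i=y_{\lceil nU_i\rceil}\). The \(\xi_i\) are independent and centered,
with \(|\xi_i|\le b\) and variance at most \(1/n\). Write
\(\xi=P\xi^\uparrow\), where \(\xi^\uparrow\) is sorted and \(P\) records the
ranks of the \(U_i\). Then \(P\) is uniform and independent of
\(\xi^\uparrow\). Thus \(\E[\xi\mid P]=P\bar y\), where
\(\bar y=\E\xi^\uparrow\) is centered.

For real \(x,x'\), one has \((x-x')^2\le2\bigl|x|x|-x'|x'|\bigr|\). Since both
vectors are sorted,
\[
  \|\xi^\uparrow-y\|^2
  \le4\int_{-b}^b|t|\,\bigl|\#\{i:\xi_i>t\}-\#\{i:y_i>t\}\bigr|\,dt .
\]
The first count is binomial with mean equal to the second. Its variance is at
most \(\#\{i:|y_i|\ge|t|\}\le t^{-2}\). Hence
\(\|\bar y-y\|^2\le\E\|\xi^\uparrow-y\|^2\le8b\), an estimate of the type proved
by \citet{hajek}.

Carrying this out independently for all columns gives
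\[
  Y^\pi=\E[\Xi\mid P_1,\dots,P_m]+(Y-\bar Y)^\pi .
\]
Take \(r=\lceil\log^2p\rceil\) in \eqref{eq:lvy}. The right side is then
\((1+o(1))(1+\sqrt{m/n})\). By the conditional Jensen inequality and Markov's
inequality, the first term has norm at most \((1+\delta/2)(1+\sqrt{m/n})\) with
high probability. By \eqref{eq:iso} and \eqref{eq:chernoff},
\[
  \E\|(Y-\bar Y)^\pi\|^2\le8b\,(2m/N+\log N)=o(1+m/n).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
For every \(Z\in\R^{n\times m}\), \(n\ge2\), there is \(O\in O(m)\) such that
each column \(y\) of \(ZO\) satisfies
\[
  \|y\|\le\frac{\|Z\|_\F+t\|Z\|}{\sqrt m},\qquad
  \|y\|_\infty\le\frac{t\|Z\|}{\sqrt m},
\]
where \(t=C\sqrt{\log(nm)}\) and \(C\) is universal.
\end{lemma}

\begin{proof}
Choose \(O\) from Haar measure. Each column of \(ZO\) is \(Zv\), with \(v\)
uniform on the sphere. The function \(\|Zv\|\) has mean at most
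\(\|Z\|_\F/\sqrt m\), and each \((Zv)_i\) has mean zero. All are
\(\|Z\|\)-Lipschitz. By concentration on the sphere, each deviates from its mean
by more than \(t\|Z\|/\sqrt m\) with probability at most \(2e^{-c't^2}\), where
\(c'>0\) is universal. Take a union bound over the \(m(n+1)\) events.
\end{proof}

\begin{lemma}[Spreading the Remainder]\label{lem:bulk}
Fix \(a>0\) and \(\varepsilon\in(0,1)\). Let \(Z\in\R^{n\times m}\) have centered
columns, with \(m\le d\), \(m/d\to1\), \(\|Z\|_\F^2\le(1-\varepsilon)\rho_*\), and
\(\|Z\|^2=O(p^{1-2a})\). Then there is \(O\in O(m)\) such that
\(\|(ZO)^\pi\|<1\) with high probability.
\end{lemma}

\begin{proof}
Take \(O\) from Lemma~\ref{lem:mix}, and put
\(\nu^2=(1-\varepsilon/2)\rho_*/m\). Since \(\rho_*\ge p/4\) and
\(t=O(\sqrt{\log p})\), the columns of \(ZO/\nu\) eventually have norm at most
one and entries of modulus at most \(p^{-a/2}\). Now apply
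Lemma~\ref{lem:norm} with a small \(\delta\), noting that
\(\nu^2(1+\sqrt{m/n})^2\to1-\varepsilon/2\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}\label{app:attain}

If the theorem failed, there would be a sequence of counterexamples to one of
its cases with \(p\to\infty\), and with \(k=o(p)\) in case (ii). It therefore
suffices to prove the conclusion eventually along every such sequence.

Decreasing \(\eta\) weakens \eqref{eq:spread}, so assume \(\eta\le1/2\). Then
\eqref{eq:spread} also holds in case (i), because \(\tau_k\le p\). Put
\(\mu_j=\lambda_j/\lambda_k\) and
\[
  a=\frac\eta{10},\qquad h=p^{1-2a},\qquad D=p^{1-3a},\qquad
  \beta=\frac{\varepsilon}{128L}.
\]
By \eqref{eq:pass}, it is enough to find \(Y=XR/\sqrt{n\lambda_k}\) such that,
with high probability,
\begin{equation}\label{eq:goal}
  \lambda_j(A(Y))<\mu_j\qquad(1\le j\le k).
\end{equation}

\paragraph{Step 1: target variances.}
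Let \(J_1=\{j:\mu_j>h\}=\{1,\dots,q\}\), and set \(s_j=\mu_j-D\) for
\(j\in J_1\). By \eqref{eq:spread},
\begin{equation}\label{eq:tail}
  q\le L+Lp/h=O(p^{2a}),\qquad \sum_{j>q}\mu_j\le Lh+Lp\le2Lp .
\end{equation}
In case (i), let \(J_2=\varnothing\). In case (ii), put
\(\ell_i=(1+\beta)^i/\beta\) for \(i\ge0\), and form the bands
\[
  B_i=\{j>q:\ell_i<\mu_j\le\ell_{i+1}\}.
\]
Only \(O(\log p)\) bands are nonempty. Call a band large if \(|B_i|\ge p^a\).
Let \(J_2\) be the union of the large bands, and set \(s_j=(1-3\beta)\ell_i\) on
a large band \(B_i\). Thus
\((1-4\beta)\mu_j\le s_j\le(1-3\beta)\mu_j\) on \(J_2\). In both cases the set
\(J=J_1\cup J_2\) has size \(o(p)\), and \(2<s_j<\mu_j\) on \(J\).

\paragraph{Step 2: the basis.}
Begin in an eigenbasis of \(S\). There the columns of the rescaled matrix are
orthogonal, with squared norms \(\mu_j\). Assign to each \(j\in J\) a distinct
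partner \(j'\) among the last \(|J|\) indices. Then \(\mu_{j'}\le2\). In case
(i) this follows from \(\mu_{j'}\le\tau_k/j'\) and \(j'>d/2\), and in case (ii)
from \(j'>k\). In particular, \(j'\notin J\).

Rotate each pair \((j,j')\) so that column \(j\) has squared norm \(s_j\). This
is possible because \(\mu_{j'}\le s_j\le\mu_j\). The columns indexed by \(J\)
remain mutually orthogonal. So do the other \(d-|J|\) columns, which form a
matrix \(Z\). Each of these has squared norm at most \(h+2\), so
\(\|Z\|^2\le h+2\).

In case (i), \(\|Z\|_\F^2\le\tau_k\le(1-\varepsilon)\rho_*\). In case (ii), an
index outside \(J\) exceeds \(k\), or has \(\mu_j\le1/\beta\), or lies in a
small band. Hence, by \eqref{eq:tail},
\begin{align*}
  \|Z\|_\F^2
  &=\sum_{j\notin J}\mu_j+\sum_{j\in J}(\mu_j-s_j)\\
  &\le\rho_k+k/\beta+O(p^ah\log p)+qD+8\beta Lp\\
  &\le(1-\varepsilon)\rho_*+o(p)+\varepsilon\rho_*/4 .
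\end{align*}
In either case Lemma~\ref{lem:bulk} applies with \(\varepsilon/2\). Replace
\(Z\) by the resulting matrix \(Y_3=ZO\).

Next apply Lemma~\ref{lem:mix} separately to the columns of each large band.
Those columns are orthogonal and of equal length, so their lengths do not
change. The entries of column \(j\) become at most \(\sqrt{s_j}\,p^{-a/3}\) in
modulus. Let \(Y_2\) collect these columns, and let \(Y_1\) collect the columns
indexed by \(J_1\). Every operation was a right multiplication by an orthogonal
matrix, so \(Y=[Y_1,Y_2,Y_3]\) has the required form.

\paragraph{Step 3: comparisons \(q+1,\dots,k\).}
With high probability, \(\|Y_3^\pi\|<1\). Let \(S_2\) be the diagonal matrix of
the \(s_j\), \(j\in J_2\). Since \(|J_2|=o(n)\), Lemma~\ref{lem:norm} applied to
\(Y_2S_2^{-1/2}\) gives \((Y_2^\pi)^\top Y_2^\pi\preceq(1+\beta)S_2\) with high
probability. The \(i\)-th largest of the \(\mu_j\), \(j\in J_2\), is at most
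\(\mu_{q+i}\). Therefore, for \(i\le|J_2|\),
\[
  \lambda_i(A(Y_2))\le(1-2\beta)\mu_{q+i},\qquad \beta\mu_{q+i}>1 .
\]
Put \(V=[Y_2^\pi,Y_3^\pi]\). Weyl's inequality gives
\(\lambda_i(VV^\top)<(1-\beta)\mu_{q+i}\) for \(i\le|J_2|\), and
\(\lambda_i(VV^\top)<1\) for \(i>|J_2|\). In particular,
\begin{equation}\label{eq:V}
  \lambda_i(VV^\top)<\mu_{q+i}\quad(i\le k-q),\qquad \|V\|^2\le(1-\beta)h .
\end{equation}
The matrix \(A(Y)-VV^\top\) has rank at most \(q\), so
\(\lambda_{q+i}(A(Y))\le\lambda_i(VV^\top)\). This proves \eqref{eq:goal} for
\(j>q\).

\paragraph{Step 4: comparisons \(1,\dots,q\).}
Assume \(q\ge1\). Write \(Y_1^\pi=US_1^{1/2}\), where \(U\) has unit columns and
\(S_1\) is diagonal with entries \(s_1,\dots,s_q\). Put \(\delta=D/(4\mu_1)\).
Conditions \eqref{eq:spread} and \eqref{eq:tail} give
\(q/\delta=O(p^{-5a}\sqrt n)\) and
\(\|V\|_\F^2=\sum_{j>q}\mu_j+qD=O(p)\). By \eqref{eq:iso},
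\[
  \E\|U^\top U-I\|_\F^2\le\frac{q^2}N=o(\delta^2),\qquad
  \frac{\E\|U^\top V\|_\F^2}{\delta}
  =\frac{q\|V\|_\F^2}{N\delta}=O(\sqrt p)=o(h).
\]
With high probability, therefore, \(U^\top U\preceq(1+\delta)I\) and
\(\|U^\top V\|^2/\delta\le\beta h\). On these events and \eqref{eq:V}, all
vectors \(x,x'\) satisfy
\begin{align*}
  \|US_1^{1/2}x+Vx'\|^2
  &\le(1+2\delta)\,x^\top S_1x
    +\bigl(\|V\|^2+\|U^\top V\|^2/\delta\bigr)\|x'\|^2\\
  &\le(1+2\delta)\,x^\top S_1x+h\|x'\|^2 .
\end{align*}
Thus \(\lambda_j(A(Y))\le\max\{(1+2\delta)s_j,h\}\) for \(j\le q\). Both terms
are less than \(\mu_j\), since \(2\delta s_j\le D/2\). This completes the proof
of \eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

Let \(X\) have rank \(k\), with \(\lambda_1=n/2\) and
\(\lambda_2=\dots=\lambda_k=n/(2(k-1))\). Choose its leading left singular
vector \(u\) proportional to \(e_1-\1/n\). Then \(\tr S=n\),
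\(\lambda_2\to5\), and \(\tau_k=2(k-1)\le n/5\). Since \(\rho_*/n\to1/4\),
Theorem~\ref{thm:attain}(i) gives \(\rmax(X)=k\).

In a constant-diagonal basis, \(Y=XR/\sqrt n\) has unit columns and
\(\sum_j\langle y_j,u\rangle^2=n/2\). At least \(n/3\) columns therefore have
\(\langle y_j,u\rangle^2\ge1/4\). Their first entries satisfy
\(Y_{1j}^2=(1-1/n)\langle y_j,u\rangle^2\ge1/5\). Fix \(\lceil n/3\rceil\) of
these entries. The permutations send them to independent uniform rows, and the
number received by a given row converges in law to a Poisson variable of mean
\(1/3\). By bounded differences, there is an absolute \(c_0>0\) such that, with
high probability, at least \(m=\lceil c_0n\rceil\) rows each receive 30 or more.

The corresponding diagonal entries of \(A(Y)\) are at least \(6\), so its \(m\)
largest eigenvalues sum to at least \(6m\). By \eqref{eq:iso},
\(\E\tr A(Y)^2=O(n)\), and so \(\lambda_1(A(Y))/m\to0\) in probability. Hence
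\(\lambda_2(A(Y))>5.5\) with high probability, uniformly in \(R\). The second
comparison fails. \qed

\subsection{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

It again suffices to argue along an arbitrary admissible sequence. Both
matrices have the form
\[
  \sqrt n\,\bigl[\sqrt M u_1,\sqrt M u_2,u_3,\dots,u_k,0,\dots,0\bigr],
\]
where \(u_1,\dots,u_k\in\1^\perp\) are orthonormal. Only \(u_1\) and \(u_2\) need
to be specified.

\paragraph{The matrix \(X\).}
Take \(u_1=(e_1-e_2)/\sqrt2\) and \(u_2=(e_3-e_4)/\sqrt2\). Rotate each of the
first two columns of \(X/\sqrt n\) with a zero column. This produces
\(\sqrt{M-1}\,u_1\), \(\sqrt{M-1}\,u_2\), and a matrix \(Z\) with \(d-2\)
columns, of which the nonzero ones are \(u_1,\dots,u_k\). Since \(\|Z\|=1\) and
\(\|Z\|_\F^2=k\), Lemma~\ref{lem:bulk} provides \(O\) with
\(\|(ZO)^\pi\|<1\) with high probability. With probability at least \(1-4/n\),
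the two long columns have disjoint supports after permutation. Weyl's
inequality then puts the first two reference eigenvalues below \(M\) and all
others below one. Since \(X\) has rank \(k\), it follows that \(\rmax(X)=k\).

\paragraph{The matrix \(X'\).}
Take \((u_1)_i=\sqrt{2/n}\cos(2\pi i/n)\) and
\((u_2)_i=\sqrt{2/n}\sin(2\pi i/n)\), and let \(E\) be their span. Every
\(v\in E\) satisfies \(\|v\|_\infty\le\sqrt{2/n}\,\|v\|\). Choose
\(x_\alpha>0\) such that a standard normal variable exceeds \(x_\alpha\) in
modulus with probability greater than \(\alpha\). Set
\(C_\alpha=4+4/x_\alpha\).

Since \(\tau_2\le3\), Theorem~\ref{thm:attain}(i) gives \(\rmax(X')\ge2\).
Suppose that, along a subsequence, some \(X'R\) passes the first three
comparisons. Order the columns \(y_j\) of \(Y=X'R/\sqrt n\) so that their
squared norms satisfy \(s_1\ge s_2\ge\cdots\).

The third comparison has two consequences for large \(p\). First,
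\(\sum_j\min(s_j,1)\le2p\). Otherwise Theorem~\ref{thm:edge}, applied to the
shrunken columns with \(\varepsilon=1/2\), would give \(\lambda_3(A(Y))>1\) with
high probability. Second, \(s_3\le2\). Indeed, if \(s_3>2\), the Gram matrix of
the first three normalized and permuted columns tends to \(I_3\) in probability
by \eqref{eq:iso}, which again gives \(\lambda_3(A(Y))>1\) with high
probability. Together these imply \(\sum_{j\ge3}s_j\le4p\). Since \(s_1\le M\)
and \(\sum_js_j\ge2M\),
\[
  s_2\ge M-4p .
\]

The projection of \(Y\) onto \(E^\perp\) has operator norm one. For \(j=1,2\),
it follows that \(y_j/\sqrt{s_j}=v_j+v_j'\), where \(v_j\in E\), the vector
\(v_j'\in E^\perp\) is centered, and \(\|v_j'\|^2\le1/s_j\to0\). Let
\(\omega=\langle P_1y_1,P_2y_2\rangle/\sqrt{s_1s_2}\). By \eqref{eq:iso},
\(\sqrt N(\omega-\langle P_1v_1,P_2v_2\rangle)\to0\) in probability. The vectors
\(v_1,v_2\) are centered, their norms tend to one, and their entries are
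\(O(n^{-1/2})\). For such vectors, the permutation central limit theorem of
\citet{wald} states that \(\sqrt N\langle P_1v_1,P_2v_2\rangle\) is
asymptotically standard normal. Thus, for large \(p\), the event
\(|\omega|\ge x_\alpha/\sqrt N\) has probability greater than \(\alpha\). On
this event,
\[
  \lambda_1(A(Y))\ge s_2(1+|\omega|)
  \ge(M-4p)\Bigl(1+\frac{x_\alpha}{\sqrt N}\Bigr)\ge M,
\]
because \(M-4p\ge4p\sqrt n/x_\alpha\). By \eqref{eq:pass}, the first comparison
fails. This contradiction proves \(\rmax(X')=2\). \qed

\begin{thebibliography}{99}

\bibitem[Buja and Eyuboglu(1992)]{buja}
A. Buja and N. Eyuboglu. Remarks on parallel analysis.
\emph{Multivariate Behavioral Research}, 27:509--540, 1992.

\bibitem[Chafa\"i and Tikhomirov(2018)]{chafai}
D. Chafa\"i and K. Tikhomirov. On the convergence of the extremal eigenvalues
of empirical covariance matrices with dependence.
\emph{Probability Theory and Related Fields}, 170:847--889, 2018.

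\bibitem[Chan and Li(1983)]{chanli}
N. N. Chan and K.-H. Li. Diagonal elements and eigenvalues of a real symmetric
matrix. \emph{Journal of Mathematical Analysis and Applications},
91:562--566, 1983.

\bibitem[Dobriban(2020)]{dobriban}
E. Dobriban. Permutation methods for factor analysis and PCA.
\emph{Annals of Statistics}, 48:2824--2847, 2020.

\bibitem[Dobriban and Owen(2019)]{dobribanowen}
E. Dobriban and A. B. Owen. Deterministic parallel analysis: an improved method
for selecting factors and principal components.
\emph{Journal of the Royal Statistical Society B}, 81:163--183, 2019.

\bibitem[H\'ajek(1961)]{hajek}
J. H\'ajek. Some extensions of the Wald--Wolfowitz--Noether theorem.
\emph{Annals of Mathematical Statistics}, 32:506--523, 1961.

\bibitem[Horn(1965)]{horn}
J. L. Horn. A rationale and test for the number of factors in factor analysis.
\emph{Psychometrika}, 30:179--185, 1965.

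\bibitem[Karasan(2026)]{karasan}
A. Karasan. Representation measurements under function-preserving
reparameterizations. arXiv:2608.27020, 2026.

\bibitem[Kritchman and Nadler(2008)]{kritchman}
S. Kritchman and B. Nadler. Determining the number of components in a factor
model from limited noisy data.
\emph{Chemometrics and Intelligent Laboratory Systems}, 94:19--32, 2008.

\bibitem[Lata{\l}a et~al.(2018)]{lvy}
R. Lata{\l}a, R. van Handel, and P. Youssef. The dimension-free structure of
nonhomogeneous random matrices.
\emph{Inventiones Mathematicae}, 214:1031--1080, 2018.

\bibitem[Marchenko and Pastur(1967)]{mp}
V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of
random matrices. \emph{Mathematics of the USSR-Sbornik}, 1:457--483, 1967.

\bibitem[Nilli(1991)]{nilli}
A. Nilli. On the second eigenvalue of a graph.
\emph{Discrete Mathematics}, 91:207--210, 1991.

\bibitem[Serre(1997)]{serre}
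J.-P. Serre. R\'epartition asymptotique des valeurs propres de l'op\'erateur de
Hecke \(T_p\). \emph{Journal of the American Mathematical Society},
10:75--102, 1997.

\bibitem[Silverstein and Bai(1995)]{silverstein}
J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues
of a class of large dimensional random matrices.
\emph{Journal of Multivariate Analysis}, 54:175--192, 1995.

\bibitem[Srivastava and Trevisan(2017)]{srivastava}
N. Srivastava and L. Trevisan. An Alon--Boppana type bound for weighted graphs
and lowerbounds for spectral sparsification. arXiv:1707.06364, 2017.

\bibitem[Sun et~al.(2024)]{sun}
M. Sun, X. Chen, J. Z. Kolter, and Z. Liu. Massive activations in large
language models. arXiv:2402.17762, 2024.

\bibitem[Tropp(2015)]{tropp}
J. A. Tropp. An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8:1--230, 2015.

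\bibitem[Wald and Wolfowitz(1944)]{wald}
A. Wald and J. Wolfowitz. Statistical tests based on permutations of the
observations. \emph{Annals of Mathematical Statistics}, 15:358--372, 1944.

\end{thebibliography}
\end{document}
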